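# Exact Minimax Risks for Sums of Products in Tensor Product Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor product model of nonparametric regression has two standard descriptions: the finite sums of products of smooth univariate functions, and the Sobolev space with dominating mixed derivatives. The first is dense in the second, and they are often used interchangeably. We determine how far apart they are statistically, with exact constants, for every dimension $d\ge2$ and smoothness $s>1/2$. For sums of $N\to\infty$ products in a mixed Sobolev ball, the familiar factor $\log^{d-1}n$ in the minimax risk is replaced by an explicit piecewise polynomial in $\log N$ and $\log n$. The two descriptions have asymptotically equal risks exactly when $N\ge n^{(d-1)/(d(2s+1))-o(1)}$. If the total size of the products is bounded and their number is free, the logarithm disappears, and the constant is an explicit expression in the Riemann zeta function. Least-squares and $l_1$-penalized sieve estimators miss this rate even for a single product. Shrinking the singular values of blocks of sieve coefficients attains it, with the exact constant, adaptively and in polynomial time.

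## 1 Introduction

A simple way to let features interact in a regression model is to multiply smooth functions of individual features and add up the products. This leads to tensor product space models [13]. Their minimax rate, $(\log^{d-1}n/n)^{2s/(2s+1)}$, involves the dimension only through a logarithm. That logarithm can still be very large at realistic sample sizes.

Zhang and Simon [22] study sieve estimators for these models. They define the model as the set of finite sums of products, then pass to an almost equivalent description by mixed derivatives, and carry out their analysis on the resulting ellipsoid. In this paper we ask what is lost in that step. How many products does it take before the two descriptions pose the same estimation problem? And what is the risk when the size of a function is measured through its factors, as the first description suggests?

We answer both questions with exact asymptotic constants (Theorems 3.1 and 3.2). Earlier work on sums of products [12, 17, 4] gives rates that grow polynomially with the number of terms, under other normalizations. We know of no earlier exact constant for a growing or unrestricted number of terms. Section 4 shows that the estimators of [22] cannot take full advantage of the product structure, and Section 5 gives a modification that can. Proofs are in the appendices.

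**Notation:** Bold letters denote tuples, and $\mathbf j_{-k}$ is $\mathbf j$ without its $k$-th entry. We write $c_{\mathbf j}$ for the product of the entries of $\mathbf j$, and $|\mathbf l|$ for the sum of the entries of $\mathbf l$. The sets $\mathbb N$ and $\mathbb N^+$ start at $0$ and $1$. The norm $\|\cdot\|$ is the $L_2$ or Euclidean norm. A matrix has singular values $\mu_1\ge\mu_2\ge\dots$, and its operator, Frobenius and nuclear norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $a_n\sim b_n$ if $a_n/b_n\to1$. Constants $c,C$ may depend on the fixed model parameters.

## 2 Sobolev Ellipsoids and the Univariate Benchmark

We work under the following condition throughout.

**(RD)** We observe $Y_i=f(\mathbf X_i)+\epsilon_i$ for $i=1,\dots,n$. The $\mathbf X_i$ are uniform on $[0,1]^d$, the $\epsilon_i$ are $N(0,\sigma^2)$, and all are independent. The parameters $d\ge2$, $s>1/2$ and $Q,\sigma>0$ are fixed.

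The minimax risk of a class is $R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|^2$.

As in [22], let $\phi_1=1$, $\phi_j(x)=\sqrt2\cos((j-1)\pi x)$ for $j\ge2$, and $\psi_{\mathbf j}(\mathbf x)=\prod_k\phi_{j_k}(x_k)$. For $f=\sum\beta_{\mathbf j}\psi_{\mathbf j}$, in any number of variables, put
$$\|f\|_{(s)}^2=\sum_{\mathbf j}c_{\mathbf j}^{2s}\beta_{\mathbf j}^2 .$$
For $s=1$ this is equivalent to the first-order Sobolev norm in one variable, and to the mixed-derivative norm in several. The norm of a product $\prod_kf_k(x_k)$ is the product of the norms of its factors.

We abbreviate
$$\delta^2=\frac{\sigma^2}n,\qquad p=\frac2{2s+1}\in(0,1),\qquad \gamma=\frac{2s}{2s+1}=sp=1-\frac p2 .$$
Our benchmark is Pinsker's [16] asymptotic minimax risk for a univariate ball of radius $Q$:
$$r_n=P_sQ^p\delta^{2\gamma},\qquad P_s=(2s+1)^{1/(2s+1)}\Big(\frac s{s+1}\Big)^{\gamma}.$$

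## 3 Sum-of-Products Models

Let $\mathcal F_\infty=\{f:\|f\|_{(s)}\le Q\}$ be the $d$-variate ellipsoid. We compare it with classes of functions of the form
$$f(\mathbf x)=\sum_{m=1}^N\prod_{k=1}^df_{mk}(x_k),\qquad\|f_{mk}\|_{(s)}<\infty.\tag{1}$$

### 3.1 Limiting the Number of Products

Let $\mathcal F_N$ consist of the members of $\mathcal F_\infty$ that have a representation (1) with $N$ terms. The terms may be large and may cancel.

Let $V(u,v)$ be the volume, measured in the first $d-1$ coordinates, of
$$\Big\{\mathbf t\in[0,\infty)^d:\ |\mathbf t|=v,\ \ |\mathbf t|-\max_kt_k\le u\Big\}.$$
Inclusion–exclusion, as in Fisher's formula for the largest spacing [8], gives
$$V(u,v)=\frac1{(d-1)!}\sum_{k=1}^d(-1)^{k-1}\binom dk\big(v-k(v-u)_+\big)_+^{d-1}.$$

**Theorem 3.1.** *For every sequence $N=N_n\to\infty$, and also for $N=\infty$,*
$$R_n(\mathcal F_N)\sim r_n\,V\Big(\log N,\frac{\log n}{2s+1}\Big)^{\gamma}.$$
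*In particular, $R_n(\mathcal F_N)\sim R_n(\mathcal F_\infty)$ if and only if*
$$\liminf_{n\to\infty}\frac{\log N}{\log n}\ge\frac{d-1}{d(2s+1)} .$$

For $N\le n^{1/(4s+2)}$ the formula reads
$$R_n(\mathcal F_N)\sim r_n\Big(\frac{d\log^{d-1}N}{(d-1)!}\Big)^{\gamma}.$$
So the logarithm in the tensor product rate is the logarithm of the number of products, until it saturates at the threshold above. For $d=2$ and $s=1$, the risk is asymptotic to $r_n\min(2\log N,\frac13\log n)^{2/3}$. For $d\ge3$ there are $d-2$ further regimes before saturation.

For comparison, Kanagawa et al. [12] and Suzuki et al. [17] obtain the univariate rate for a fixed number of products with individually bounded factors. Chhor, Klopp and Tsybakov [4] find, up to logarithms, a rate that is polynomial in the rank and then saturates, for bivariate densities with isotropic Hölder smoothness. Michel and Nouy [15] use tensor networks to estimate over the whole mixed-smoothness class. Results that hold up to logarithms cannot separate the classes $\mathcal F_N$ from one another. The idea of writing a hyperbolic cross expansion as a short sum of products, which we use for the lower bound, comes from approximation theory; see [18, 10].

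### 3.2 Limiting the Total Size of the Products

Representation (1) also suggests its own measure of size. Let $\mathcal G$ consist of all functions (1), with any finite $N$, such that
$$\sum_{m}\prod_k\|f_{mk}\|_{(s)}\le Q .$$
This is the convex hull of $\mathcal F_1$, essentially a ball of the projective tensor norm. It is contained in $\mathcal F_\infty$, and every function (1) belongs to it for some $Q$.

**Theorem 3.2.** *With $\zeta$ the Riemann zeta function,*
$$R_n(\mathcal G)\sim C_{d,s}\,r_n,\qquad C_{d,s}=d^{\gamma}\Big[\Big(1-\frac1d\Big)\,\zeta\Big(\frac{2s}{2s-1}\Big)^{2s-1}\Big]^{\frac{d-1}{2s+1}} .$$

The class allows any number of interactions of every order, yet the rate is univariate. For $s=1$ we have $C_{d,1}=d^{2/3}[(1-1/d)\pi^2/6]^{(d-1)/3}$, which is about $1.49$, $2.21$ and $15.1$ for $d=2,3,10$. Over $\mathcal F_\infty$ the corresponding factor grows like $(\log n)^{2(d-1)/3}$.

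## 4 Least-squares and Penalized Sieve Estimators

The estimators of [22] use the first $J_n$ functions $\psi_{\mathbf j}$, "unravelled" in increasing order of $c_{\mathbf j}$. They minimize the mean squared residual, with or without a penalty $\lambda_n\sum|\beta_{\mathbf j}|$. Both lose a power of $\log n$ already on $\mathcal F_1$.

**Proposition 4.1.** *For large $n$:*

*(a) Every estimator that is linear in $(Y_1,\dots,Y_n)$ given the features has maximal risk at least $c\,r_n(\log n)^{(d-1)\gamma}$ over $\mathcal F_1$.*

*(b) The $l_1$-penalized sieve estimator, with any deterministic $J_n\le n/\log^2n$ and $\lambda_n\ge0$, has maximal risk at least $c\,r_n(\log n)^{d\gamma-1}$ over $\mathcal F_1$.*

Both exponents are positive. Part (a) covers the least-squares sieve and kernel ridge regression with deterministic tuning. It is an instance of the quadratic hull argument of [6].

## 5 Singular Value Sieve Estimators

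Our estimator starts from a least-squares fit with too many basis functions. It arranges the fitted coefficients into matrices and shrinks their singular values. Let $\eta_\tau$ be the map that keeps the singular vectors of a matrix and replaces each singular value $y$ by $(y-\tau^2/y)_+$. This is a positive-part form of the Efron–Morris rule [7].

Blockwise use of that rule is due to Matsuda [14], who proved sharp adaptivity for a sequence model with a fixed number of responses. That work builds on blockwise Stein estimation [3]. Here the response is scalar, and the matrices come from the index set.

### 5.1 Important Technical Details: Blocking

Choose integers $h=h_n$ satisfying the following condition.

**(H)** $h/\log\log n\to\infty$ and $h/\log n\to0$.

Thus $2^h=n^{o(1)}$, while $2^h$ eventually exceeds every power of $\log n$. Put $K=2^{h+1}$ and $L=\lfloor\frac12\log_2n\rfloor$. For $\mathbf l\in\mathbb N^d$ define the *box*
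$$B_{\mathbf l}=\{\mathbf j:2^{l_k}\le j_k<2^{l_k+1}\text{ for all }k\}.$$
Let $\mathcal J$ be the union of the boxes with $\sum_k(l_k-h)_+\le L$. There are $O(\log^dn)$ such boxes, $|\mathcal J|=n^{1/2+o(1)}$, and $c_{\mathbf j}\ge\sqrt n$ outside $\mathcal J$. We partition $\mathcal J$ into matrix-shaped blocks.

- The $k$-th *arm* is $\{\mathbf j:K\le j_k<K2^L,\ j_i<K\text{ for }i\ne k\}$. Its rows are indexed by $j_k$ and its columns by $\mathbf j_{-k}$. Cut each dyadic range $[2^l,2^{l+1})$ of rows into $2^h$ equal intervals. Each interval, with all the columns, is a block.
- Each remaining box is one block. Its rows are indexed by a coordinate with the largest $l_k$, and its columns by the other coordinates.

Let $\Psi=(\psi_{\mathbf j}(\mathbf X_i))$ be the design matrix for $\mathcal J$, and let $\hat\Sigma=\Psi^\top\Psi/n$. The pilot estimate $\tilde\beta$ is the least-squares coefficient vector if $\|\hat\Sigma-I\|_{op}\le1/2$, and is zero otherwise. To each $a\times b$ block of $\tilde\beta$ apply $\eta_\tau$ with
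$$\tau=\delta\big(\sqrt a+\sqrt b+\log n\big).\tag{2}$$
The resulting coefficients define the estimator $f_n^{SVS}$.

Let $\bar c_1\le\bar c_2\le\dots$ be the unravelled sequence of the numbers $c_{\mathbf a}$, $\mathbf a\in(\mathbb N^+)^{d-1}$. Put $H_N=\sum_{i\le N}1/\bar c_i$. Appendix F shows that $H_N\sim\log^{d-1}N/(d-1)!$.

**Theorem 5.1.** *Under (H),*
$$\sup_{f\in\mathcal G}E\|f_n^{SVS}-f\|^2\le(1+o(1))\,C_{d,s}\,r_n ,$$
*and, uniformly in $1\le N\le2^{h/2}$,*
$$\sup_{f\in\mathcal F_N}E\|f_n^{SVS}-f\|^2\le(1+o(1))\,(dH_N)^\gamma\,r_n .$$

The estimator uses $\sigma$, but not $s$, $Q$ or $N$. It is therefore asymptotically exactly minimax over $\mathcal G$ and over $\mathcal F_N$ at once, for all $s$ and $Q$ and all $N\to\infty$ with $N\le2^{h/2}$. It needs one least-squares fit and some singular value decompositions, for a total of $n^{2+o(1)}$ operations. It never computes a decomposition (1).

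Our constants are specific to (RD). For bounded $N$ we obtain the order $r_n$ but not the constant. When $N$ is a power of $n$, the upper bound of Theorem 3.1 uses a different estimator. We can compute it in polynomial time if $d=2$ or $\limsup\log N/\log n<1/(6s+3)$ (Remark C.1); otherwise it uses exhaustive search.

# Supplementary Material

## A Preliminary Results

### A.1 From Regression to a Sequence Model

For any $J$ basis functions we have $\sum\psi_{\mathbf j}^2\le2^dJ$. The matrix Chernoff inequality [19, Theorem 1.1] therefore shows that the event $\Omega=\{\|\hat\Sigma-I\|_{op}\le1/2\}$ satisfies
$$P(\Omega^c)\le2Je^{-cn/J}.\tag{3}$$

**Lemma A.1.** *There is a standard Gaussian vector $\xi\in\mathbb R^{\mathcal J}$ such that, uniformly over $f\in\mathcal F_\infty$,*
$$E\|\tilde\beta-\beta_{\mathcal J}-\delta\xi\|^2+\sum_{\mathbf j\notin\mathcal J}\beta_{\mathbf j}^2=o(r_n).$$

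*Proof.* Let $J=|\mathcal J|$ and $g=\sum_{\mathbf j\notin\mathcal J}\beta_{\mathbf j}\psi_{\mathbf j}$, so that $\|g\|^2\le Q^2n^{-s}$. On $\Omega$ put $\xi=\hat\Sigma^{-1/2}\Psi^\top\epsilon/(\sigma\sqrt n)$. Off $\Omega$ let $\xi$ be an independent standard Gaussian vector. Given the features, $\xi$ is standard Gaussian.

On $\Omega$,
$$\tilde\beta-\beta_{\mathcal J}-\delta\xi=n^{-1}\hat\Sigma^{-1}\Psi^\top(g(\mathbf X_i))_i+\delta(\hat\Sigma^{-1/2}-I)\xi .$$
The first term has squared norm at most $2n^{-1}\sum_ig(\mathbf X_i)^2$, whose mean is $2\|g\|^2$. Since $|y^{-1/2}-1|\le|y-1|$ for $y\ge1/2$, the second has mean square at most
$$\delta^2E\|\hat\Sigma-I\|_F^2\le\delta^22^dJ^2/n=n^{-1+o(1)}.$$
The event $\Omega^c$ contributes at most $(Q^2+\delta^2J)P(\Omega^c)$. All these terms are $o(r_n)$, because $\gamma<\min(s,1)$. ∎

### A.2 Pinsker's Calculation on a Set of Indices

For $q,V>0$ define $x=x(q,V)$ by $\delta^2Vx^{2s+1}=q^2(s+1)(2s+1)/s$. Direct calculation gives
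$$q^2x^{-2s}+\delta^2Vx\int_0^1(1-y^s)^2dy=\delta^2Vx\,\frac s{s+1}=P_sq^p(\delta^2V)^\gamma.\tag{4}$$

**Definition A.2.** Index sets $I_n\subset(\mathbb N^+)^d$ have *density* $V_n=n^{o(1)}$ if $\#\{\mathbf j\in I_n:c_{\mathbf j}\le x_n\}\sim V_nx_n$ for every sequence $x_n=n^{1/(2s+1)+o(1)}$.

**Lemma A.3.** *Let $I_n$ have density $V_n$ and fix $q>0$. Put $x=x(q,V_n)$ and $\lambda_{\mathbf j}=(1-(c_{\mathbf j}/x)^s)_+$.*

*(a) Uniformly over $\sum_{I_n}c_{\mathbf j}^{2s}\beta_{\mathbf j}^2\le q^2$,*
$$\sum_{I_n}\big[(1-\lambda_{\mathbf j})^2\beta_{\mathbf j}^2+\delta^2\lambda_{\mathbf j}^2\big]\le(1+o(1))P_sq^p(\delta^2V_n)^\gamma .$$

*(b) For $\mathbf j\in I_n$ with $c_{\mathbf j}<x$, let $\theta_{\mathbf j}$ be independent $N(0,v_{\mathbf j})$ variables, where $v_{\mathbf j}=\delta^2\lambda_{\mathbf j}/(1-\lambda_{\mathbf j})$. Then $\sum v_{\mathbf j}\to0$ and, for each fixed $q'>q$,*
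$$\sum\frac{\delta^2v_{\mathbf j}}{\delta^2+v_{\mathbf j}}\sim P_sq^p(\delta^2V_n)^\gamma,\qquad P\Big(\sum c_{\mathbf j}^{2s}\theta_{\mathbf j}^2>q'^2\Big)=o(n^{-2}).$$

*Proof.* Apply the definition of density at $yx$ for each fixed $y\in(0,1]$. It follows that, for continuous $F$,
$$\frac1{V_nx}\sum_{\mathbf j\in I_n,\ c_{\mathbf j}<x}F(c_{\mathbf j}/x)\to\int_0^1F .$$
Part (a) follows from this, from $1-\lambda_{\mathbf j}\le(c_{\mathbf j}/x)^s$, and from (4).

In (b), the first displayed sum is $\delta^2\sum\lambda_{\mathbf j}\sim\delta^2V_nx\,s/(s+1)$. Next, $v_{\mathbf j}\le\delta^2x^s$ gives $\sum v_{\mathbf j}=O(x^{-s})$. Finally, $c_{\mathbf j}^{2s}v_{\mathbf j}=\delta^2x^{2s}\lambda_{\mathbf j}(1-\lambda_{\mathbf j})$. These numbers have sum $q^2+o(1)$ and maximum $O(1/(V_nx))\le n^{-c}$. Bernstein's inequality for weighted chi-square sums gives the probability bound. ∎

### A.3 A Bayesian Lower Bound

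We use the van Trees approach to Pinsker's bound [2]. It allows a nonlinear parametrization, which we need for $\mathcal G$.

**Lemma A.4.** *For each $n$, let $\mathcal F\subset\mathcal F_\infty$, and let $\theta$ have finitely many independent coordinates $\theta_{\mathbf j}$ with laws $N(0,v_{\mathbf j})$, where $\sum v_{\mathbf j}=O(1)$. Let $\theta\mapsto f_\theta$ be a polynomial map into a finite span of basis functions, with $\langle f_\theta,\psi_{\mathbf j}\rangle=\theta_{\mathbf j}$ for these coordinates. Suppose that*
$$\max_{\mathbf j}E\|\partial f_\theta/\partial\theta_{\mathbf j}\|^2\le1+o(1),\qquad P(f_\theta\notin\mathcal F)=o(n^{-2}).$$
*Then*
$$R_n(\mathcal F)\ge(1-o(1))\sum\frac{\delta^2v_{\mathbf j}}{\delta^2+v_{\mathbf j}}-o(n^{-1}).$$

*Proof.* By projection we may assume $\|\hat f\|\le Q$. Put $\hat\theta_{\mathbf j}=\langle\hat f,\psi_{\mathbf j}\rangle$. The derivative in $\theta_{\mathbf j}$ of the log joint density of $\theta$ and the data is
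$$S_{\mathbf j}=-\frac{\theta_{\mathbf j}}{v_{\mathbf j}}+\sigma^{-2}\sum_i\epsilon_i\,\frac{\partial f_\theta}{\partial\theta_{\mathbf j}}(\mathbf X_i).$$
Integration by parts gives $E[(\hat\theta_{\mathbf j}-\theta_{\mathbf j})S_{\mathbf j}]=1$. Also $ES_{\mathbf j}^2\le v_{\mathbf j}^{-1}+(1+o(1))\delta^{-2}$. By Cauchy–Schwarz, $E(\hat\theta_{\mathbf j}-\theta_{\mathbf j})^2\ge1/ES_{\mathbf j}^2$. Sum over $\mathbf j$.

Since $E\|\hat\theta-\theta\|^4=O(1)$, the event $f_\theta\notin\mathcal F$ contributes $o(n^{-1})$ to $E\|\hat\theta-\theta\|^2$. The rest is at most the maximal risk of $\hat f$ over $\mathcal F$. ∎

## B Theoretical Guarantee of Singular Value Sieve Estimators

The proof of Theorem 5.1 has three steps:

- We bound the error on one block (Lemma B.1).
- We sum over blocks and find that only the arms matter (Proposition B.2).
- We maximize the contribution of the arms over each model.

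### B.1 Oracle Inequalities

The map $\eta_\tau$ is $2$-Lipschitz in the Frobenius norm. To see this, let $A,B$ be symmetric with eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$. Then
$$\|F(A)-F(B)\|_F^2=\sum_{i,j}(F(a_i)-F(b_j))^2\langle u_i,v_j\rangle^2.$$
Apply this to symmetric dilations, with $F$ the odd extension of $(y-\tau^2/y)_+$, which is $2$-Lipschitz. Note also that $\|\eta_\tau(A)-A\|_{op}\le\tau$.

We will use [5, Theorem II.13]. For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the events $\mu_1>\sqrt a+\sqrt b+t$ and $\mu_b<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$.

**Lemma B.1.** *Let $\Theta$ be an $a\times b$ matrix with singular values $\mu_i$, and let $Z$ be standard Gaussian. Put $t=\log n$, take $\tau$ from (2), and let $\Delta=\|\eta_\tau(\Theta+\delta Z)-\Theta\|_F$. With probability at least $1-4e^{-t^2/2}$,*
$$\Delta^2\le17\sum_i\min(\mu_i^2,\tau^2),\tag{5}$$
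$$\Delta\le\Big(\sum_i\frac{a\delta^2\mu_i^2}{a\delta^2+\mu_i^2}\Big)^{1/2}+C\delta(b+t\sqrt b).\tag{6}$$

*Proof.* Work on the event $\delta\|Z\|_{op}\le\tau$. Let $\Theta'$ keep only the $r$ singular values of $\Theta$ that exceed $\tau$. Then $\mu_{r+1}(\Theta'+\delta Z)\le\tau$. Hence $\eta_\tau(\Theta'+\delta Z)-\Theta'$ has rank at most $2r$ and operator norm at most $2\tau$. The Lipschitz property gives $\Delta\le3\|\Theta-\Theta'\|_F+\sqrt{8r}\,\tau$, and (5) follows by Cauchy–Schwarz.

If $a<2b$, then (5) implies (6). Otherwise let $\Pi$ project onto a fixed $b$-dimensional subspace containing the columns of $\Theta$. Outside an event of probability $3e^{-t^2/2}$, we have $\|\Pi Z\|_{op}\le2\sqrt b+t$, and all $b$ singular values of $(I-\Pi)Z$ lie within $2\sqrt b+t$ of $\sqrt a$. The polar factor $U$ of $(I-\Pi)Z$ then satisfies
$$U^\top U=I,\qquad\Theta^\top U=0,\qquad\|\delta Z-\tau U\|_F\le\delta\sqrt b\,(5\sqrt b+3t).$$

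Put $G=\Theta^\top\Theta$. The Gram matrix of $\Theta+\tau U$ is $G+\tau^2I$, so
$$\eta_\tau(\Theta+\tau U)=(\Theta+\tau U)\,G(G+\tau^2I)^{-1}.$$
Its squared distance from $\Theta$ is exactly $\sum_i\tau^2\mu_i^2/(\tau^2+\mu_i^2)$. The function $\tau\mapsto\tau\mu/\sqrt{\tau^2+\mu^2}$ is $1$-Lipschitz. So replacing $\tau$ by $\delta\sqrt a$ changes the square root of this sum by at most $\delta\sqrt b(\sqrt b+t)$. The Lipschitz property of $\eta_\tau$ now gives (6). ∎

Let $T=(c_{\mathbf j}^s\beta_{\mathbf j})$ be the weighted coefficient array of $f$. Its $k$-th unfolding is the matrix with rows $j_k$ and columns $\mathbf j_{-k}$. Let $\nu(f)$ be the largest nuclear norm of the $d$ unfoldings, and let $A_k$ be the restriction of the $k$-th unfolding to the $k$-th arm.

**Proposition B.2.** *Uniformly over $f\in\mathcal F_\infty$ with $\nu(f)\le2^{h/4}Q$,*
$$E\|f_n^{SVS}-f\|^2\le(1+o(1))P_s\delta^{2\gamma}\sum_{k=1}^d\sum_i\mu_i(A_k)^p\,\bar c_i^{-\gamma}+o(r_n).\tag{7}$$

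*Proof.* By Lemma A.1, the Lipschitz property and Minkowski's inequality, we may replace $\tilde\beta$ by $\beta_{\mathcal J}+\delta\xi$ and ignore the indices outside $\mathcal J$. There are $n^{o(1)}$ blocks, so (5) and (6) hold on all of them outside an event whose probability is smaller than any power of $n$. That event is negligible, since the loss is at most $C(Q^2+\delta^2\|\xi\|^2)$. We treat three kinds of blocks.

*Boxes with all $l_k\le h$.* They contain $n^{o(1)}$ indices in total. By (5) they contribute $n^{-1+o(1)}=o(r_n)$.

*Boxes with at least two $l_k>h$.* Put $m=ab=2^{|\mathbf l|}$ and $\rho=\min(a,b)\ge2^h$. Then $\tau^2\le9t^2\delta^2m/\rho$. The block $\Theta$ of $\beta$ is a submatrix of an unfolding of $T$, multiplied on each side by a diagonal matrix. The product of the norms of these two diagonal matrices is $m^{-s}$, so $\|\Theta\|_*\le m^{-s}\nu(f)$. Using $2-p=2\gamma$ and $sp=\gamma$,
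$$\sum_i\min(\mu_i^2,\tau^2)\le\tau^{2\gamma}\sum_i\mu_i^p\le\tau^{2\gamma}\rho^{1-p}\|\Theta\|_*^p\le(3t\delta)^{2\gamma}\Big(\frac{\nu(f)^2}{\rho}\Big)^{p/2}.$$
The total over these boxes is $O(r_n2^{-hp/4}\log^{d+2}n)$, which is $o(r_n)$ by (H).

*Arms.* Here $b=n^{o(1)}$, so the squares of the remainders in (6) sum to $o(r_n)$. By Minkowski's inequality it suffices to sum the squares of the main terms.

Fix $k$ and let $D$ be the diagonal matrix with entries $c_{\mathbf a}^{-s}$, indexed by the columns of the arm. Row $j$ of $A_kD$ is $j^s$ times row $j$ of $\beta$. Let $(u_i)$ be an orthonormal basis of right singular vectors of $A_kD$, and let $q_i=\|A_kDu_i\|$ be the corresponding singular values.

Consider a block $\Theta$ with $a$ rows. The function
$$F(y)=\frac{a\delta^2y}{a\delta^2+y}=\min_\lambda\big[(1-\lambda)^2y+a\delta^2\lambda^2\big]$$
is concave. So for any numbers $\lambda_i$,
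$$\operatorname{tr}F(\Theta^\top\Theta)\le\sum_iF(\|\Theta u_i\|^2)\le\sum_i\big[(1-\lambda_i)^2\|\Theta u_i\|^2+a\delta^2\lambda_i^2\big].$$
Let $j_+$ be the last row of the block, and take $\lambda_i=(1-(j_+/x_i)^s)_+$ with $x_i=x(q_i,1)$. If $q_i=0$, take $\lambda_i=0$, so that the term vanishes.

Every row $j$ of the block satisfies $j\le j_+\le(1+2^{-h})j$. Summing the $i$-th term over the blocks of the arm therefore gives at most
$$(1+2^{-h})^{2s}q_i^2x_i^{-2s}+\delta^2\sum_{j\ge1}(1-(j/x_i)^s)_+^2\le(1+2^{-h})^{2s}P_sq_i^p\delta^{2\gamma}.$$
Here we bounded the decreasing sum by its integral and used (4).

Finally, Horn's inequality [11, Theorem 3.3.14] states that $\sum\mu_i(AD)^p\le\sum\mu_i(A)^p\mu_i(D)^p$ for all $p>0$. Since $\mu_i(D)\le\bar c_i^{-s}$, this proves (7). ∎

### B.2 Proof of Theorem 5.1

*The class $\mathcal F_N$.* Every unfolding has rank at most $N$, so $\nu(f)\le\sqrt NQ\le2^{h/4}Q$. The arms are disjoint, so $\sum_k\|A_k\|_F^2\le Q^2$. Hölder's inequality with $p/2+\gamma=1$ gives
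$$\sum_k\sum_{i\le N}\mu_i(A_k)^p\bar c_i^{-\gamma}\le Q^p(dH_N)^\gamma .$$

*The class $\mathcal G$.* The triangle inequality gives $\nu(f)\le Q$. Put
$$\chi=d^{-1/2}(1-1/d)^{(d-1)/2},\qquad\kappa=\frac{\gamma}{1-p}=\frac{2s}{2s-1},$$
so that
$$C_{d,s}=d\,\chi^p\,\zeta(\kappa)^{(d-1)(1-p)}.\tag{8}$$

Consider one product whose factors have unit $\|\cdot\|_{(s)}$-norm. Let $z_k$ be the part of the squared norm of the $k$-th factor that comes from indices $j\ge K$. Then
$$\sum_k\|A_k\|_*\le\sum_k\sqrt{z_k}\prod_{i\ne k}\sqrt{1-z_i}.$$
The right side is a symmetric $d$-linear form on $\mathbb R^2$, evaluated at the unit vectors $(\sqrt{1-z_k},\sqrt{z_k})$. By Banach's theorem [1], a symmetric multilinear form on a Euclidean space attains its norm at equal arguments. So the right side is at most
$$\max_{0\le z\le1}d\sqrt z(1-z)^{(d-1)/2}=d\chi .$$
This extremal problem is known in quantum information through the W state [21].

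By the triangle inequality, $\sum_k\|A_k\|_*\le Qd\chi$ on $\mathcal G$. Since $\sum_i\bar c_i^{-\kappa}=\zeta(\kappa)^{d-1}$, Hölder's inequality gives
$$\sum_{k,i}\mu_i(A_k)^p\bar c_i^{-\gamma}\le(Qd\chi)^p\big(d\,\zeta(\kappa)^{d-1}\big)^{1-p}=Q^pC_{d,s}.$$
In both cases Proposition B.2 completes the proof. ∎

## C Minimax Risk with a Limited Number of Products

We prove Theorem 3.1. Put $M=(\log_2n)/(2s+1)$, so that $r_n\asymp\delta^22^M\asymp2^{-2sM}$, and let $V_n=V(\log N,M\log2)$. By passing to subsequences, we may assume that $(\log_2N)/M\to\alpha\in[0,\infty]$.

A *line* is a set of indices on which all entries but one are fixed. A function whose coefficients are supported on a line is a single product. The box $B_{\mathbf l}$ is a union of $2^{w(\mathbf l)}$ lines, where $w(\mathbf l)=|\mathbf l|-\max_kl_k$.

### C.1 Lower Bound

It is enough to find sets $I_n$ of density $V_n$ that are covered by $N$ lines. Indeed, take the prior of Lemma A.3(b) with $q<Q$, and put $f_\theta=\sum\theta_{\mathbf j}\psi_{\mathbf j}$. Then $f_\theta\in\mathcal F_N$ with probability $1-o(n^{-2})$. Applying Lemma A.4 and letting $q\uparrow Q$ gives $R_n(\mathcal F_N)\ge(1-o(1))r_nV_n^\gamma$.

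*Case $\alpha=0$.* Let $\mathcal A$ consist of the first $\lfloor N/d\rfloor$ tuples in the unravelling of $(\mathbb N^+)^{d-1}$. Their entries are at most $N$. Let $I_n$ be the union of the disjoint lines $\{\mathbf j:j_k>N,\ \mathbf j_{-k}=\mathbf a\}$ over $k\le d$ and $\mathbf a\in\mathcal A$. The number of its elements with $c_{\mathbf j}\le x$ is $dxH_{\lfloor N/d\rfloor}+O(N^2)$. Since $N=n^{o(1)}$ and $dH_{\lfloor N/d\rfloor}\sim V_n$ by (11), the density is $V_n$.

*Case $\alpha>0$.* Take any $h$ satisfying (H). Let $I_n$ be the union of the boxes with $|\mathbf l|\le\log_2n$ and $w(\mathbf l)\le\log_2N-h$. For large $n$ it is covered by at most $N2^{-h}(1+\log_2n)^d\le N$ lines. It has density $V_n$ by Lemma F.1, since $V$ is continuous and homogeneous of degree $d-1$.

### C.2 Upper Bound

If $\alpha=0$, choose $h\ge2\log_2N$ satisfying (H). Then Theorem 5.1 and (11) give the result.

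Suppose $\alpha>0$. Take any $h$ satisfying (H) and put $u=\log_2N+2h$. Since $s>1/2$, all boxes with $|\mathbf l|\le M+h$, and all indices with $c_{\mathbf j}<x(Q,V_n)$, lie in $\mathcal J$ for large $n$. We split the boxes into three groups.

*Boxes with $w(\mathbf l)\le u$.* Their union has density $V_n$ by Lemma F.1. Estimate $\beta_{\mathbf j}$ by $\lambda_{\mathbf j}\tilde\beta_{\mathbf j}$, using the weights of Lemma A.3 with $q=Q$. By Lemmas A.1 and A.3(a), the risk is at most $(1+o(1))r_nV_n^\gamma$.

*Boxes with $w(\mathbf l)>u$ and $|\mathbf l|>M+h$.* Estimate by zero. The loss is at most $Q^22^{-2s(M+h)}=o(r_n)$.

*Boxes with $w(\mathbf l)>u$ and $|\mathbf l|\le M+h$.* Such a box has at most $n$ indices. By (1), the coefficients on it are polynomials of degree $d$ in
$$v=N\sum_k2^{l_k}\le d\,2^{|\mathbf l|-2h}\le d\,2^{M-h}$$
variables. We use Warren's bound [20] in the form of [9, Corollary 2.1]: $W\ge v$ real polynomials of degree at most $d$ in $v$ variables realize at most $(8edW/v)^v$ sign vectors in $\{-1,0,1\}^W$.

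Apply this bound to the differences between the coefficients and the numbers $i/n$, $|i|\le Qn+1$. For each sign vector that occurs in $\mathcal F_N$, select one array. This gives a set $\mathcal T$ with $\log|\mathcal T|\le Cv\log n$. For every $f\in\mathcal F_N$, the restriction $\beta_B$ of its coefficients to the box has some $\beta'\in\mathcal T$ with $\|\beta_B-\beta'\|^2\le1/n$.

Let $\hat\beta_B$ be a point of $\mathcal T$ nearest to $\tilde\beta_B$, and write $\tilde\beta_B=\beta_B+\delta\xi_B+e_B$. From $\|\hat\beta_B-\beta'\|^2\le2\langle\tilde\beta_B-\beta',\hat\beta_B-\beta'\rangle$ we get
$$\|\hat\beta_B-\beta'\|\le2\delta\max_{\beta''\in\mathcal T\setminus\{\beta'\}}\frac{|\langle\xi_B,\beta''-\beta'\rangle|}{\|\beta''-\beta'\|}+2\|e_B\|+2n^{-1/2}.$$
The Gaussian maximal inequality gives
$$E\|\hat\beta_B-\beta_B\|^2\le C\big(\delta^22^{M-h}\log n+E\|e_B\|^2\big).$$
By (H) and Lemma A.1, the sum over the $O(\log^dn)$ boxes is $o(r_n)$.

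This proves the asymptotic formula. The last claim of the theorem follows because $V(\alpha,1)=1/(d-1)!$ exactly when $\alpha\ge1-1/d$. ∎

**Remark C.1.** The search over $\mathcal T$ can be avoided if $d=2$ or $\alpha<1/3$. Consider a box in the third group. If $d=2$ or $|\mathbf l|\ge3u$, its coordinates split into two sets, on each of which the $l_k$ sum to at least $u$. To find the first set, take the largest $l_k$ alone if it is at least $u$, and otherwise add coordinates until the sum first reaches $u$.

The corresponding matrix has rank at most $N$. By (5), $\eta_\tau$ estimates it with squared error $O(\delta^22^{M-h}\log^2n)$. The pilot error and the exceptional event are handled as in Proposition B.2. When $\alpha<1/3$, the boxes with $|\mathbf l|<3u$ can be left unshrunk, at total cost $o(r_n)$.

## D Minimax Risk with a Limited Total Size

The upper bound of Theorem 3.2 is contained in Theorem 5.1. For the lower bound, we need functions that come close to equality in Appendix B.2 on all $d$ arms at once. This is possible because the extremal weights in Hölder's inequality have product form.

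Fix an integer $K_0$. For $a\le K_0$ put
$$e_a=a^{-s}\phi_a,\qquad\pi_a=a^{-\kappa}/Z,\qquad Z=\sum_{a\le K_0}a^{-\kappa}.$$
For a tuple $\mathbf a$ let $\pi_{\mathbf a}=\prod_i\pi_{a_i}$. For each $k\le d$ and $\mathbf b\in\{1,\dots,K_0\}^{d-1}$, let $g_{k,\mathbf b}$ be a finite combination of the $\phi_j$ with $j>K_0$. Define
$$f(\mathbf x)=Q\sum_{\mathbf a\in\{1,\dots,K_0\}^d}\pi_{\mathbf a}\prod_{k=1}^d\Big(\sqrt{1-\tfrac1d}\;e_{a_k}(x_k)+\sqrt{\tfrac1d}\;g_{k,\mathbf a_{-k}}(x_k)\Big).\tag{9}$$
The two summands of each factor are orthogonal for $\|\cdot\|_{(s)}$, and $\sum\pi_{\mathbf a}=1$. Hence $f\in\mathcal G$ whenever all $\|g_{k,\mathbf b}\|_{(s)}\le1$.

Consider the disjoint lines $I_{k,\mathbf b}=\{\mathbf j:j_k>K_0,\ \mathbf j_{-k}=\mathbf b\}$, which have densities $1/c_{\mathbf b}$. When (9) is expanded, only terms whose single factor $g$ is in position $k$ can contribute to $I_{k,\mathbf b}$. Summing over $a_k$ shows that the component of $f$ on this line is
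$$Q\chi\pi_{\mathbf b}\;g_{k,\mathbf b}(x_k)\;c_{\mathbf b}^{-s}\psi_{\mathbf b}(\mathbf x_{-k}).$$
Its $\|\cdot\|_{(s)}$-norm is $Q\chi\pi_{\mathbf b}\|g_{k,\mathbf b}\|_{(s)}$. We may therefore parametrize (9) as $f_\theta$, where $\theta$ lists the coefficients of $f$ on these lines.

Fix $\omega\in(0,1)$. Independently on each line, use the prior of Lemma A.3(b) with $q=\omega Q\chi\pi_{\mathbf b}$, and set the remaining coefficients on the line to zero. Then $f_\theta\in\mathcal G$ with probability $1-o(n^{-2})$, and $E\|g_{k,\mathbf b}\|^2\to0$.

For $\mathbf j\in I_{k,\mathbf b}$, the difference $\partial f_\theta/\partial\theta_{\mathbf j}-\psi_{\mathbf j}$ is a sum of a bounded number of products with bounded coefficients. Each product consists of $\phi_{j_k}(x_k)$ and, in the other variables, factors $e_a$ and at least one factor $g$. The factors $g$ in different variables are independent. So $E\|\partial f_\theta/\partial\theta_{\mathbf j}-\psi_{\mathbf j}\|^2\to0$ uniformly in $\mathbf j$.

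Lemma A.4 now gives
$$\liminf_{n\to\infty}\frac{R_n(\mathcal G)}{r_n}\ge d(\omega\chi)^p\sum_{\mathbf b}\pi_{\mathbf b}^pc_{\mathbf b}^{-\gamma}=d(\omega\chi)^pZ^{(d-1)(1-p)},$$
where we used $\kappa p+\gamma=\kappa$. Let $\omega\uparrow1$ and $K_0\to\infty$, and compare with (8). ∎

## E Lower Bounds for Linear and Penalized Estimators

*Proof of Proposition 4.1(a).* Take $J\asymp n^{1/(2s+1)}(\log n)^{(d-1)\gamma}$. By (10), the largest $c_{\mathbf j}$ among the first $J$ unravelled indices is $c_J\asymp J/\log^{d-1}J$. Let $f=\pm Qc_J^{-s}\psi_{\mathbf j}\in\mathcal F_1$, where the sign is uniform and $\mathbf j$ is uniform over these indices. The coefficient vector has mean zero and covariance $vI$, with $v=Q^2c_J^{-2s}/J\asymp\delta^2$.

The average risk of a linear estimator depends only on the first two moments of the prior. It is therefore at least the Bayes risk under $N(0,vI)$. By Jensen's inequality, that risk is
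$$E\operatorname{tr}(v^{-1}I+\delta^{-2}\hat\Sigma)^{-1}\ge\frac J{v^{-1}+\delta^{-2}}\asymp r_n(\log n)^{(d-1)\gamma}.\qquad∎$$

*Proof of Proposition 4.1(b).* Let
$$f(\mathbf x)=Q\prod_{k=1}^d\Big((1+\log n)^{-1/2}\sum_{j\le n}j^{-s-1/2}\phi_j(x_k)\Big)\in\mathcal F_1 .$$
The set $S=\{\mathbf j:\beta_{\mathbf j}\ge\delta\}$ has the form $\{c_{\mathbf j}\le x\}$ with $x\asymp(n/\log^dn)^{1/(2s+1)}$. By (10), $\delta^2|S|\asymp r_n(\log n)^{d\gamma-1}$. Each index of $S$ outside the sieve contributes at least $\delta^2$ to the loss.

Now let $\beta$, $\Psi$, $\hat\Sigma$ and $\Omega$ refer to the $J_n$ functions of the sieve, and let $g$ be the part of $f$ outside their span. Put $z=\Psi^\top\epsilon/n$ and $e=\Psi^\top(g(\mathbf X_i))_i/n$. Then $E\|e\|^2\le2^dJ_n\|g\|^2/n\le\|g\|^2$ for large $n$. With $\mathcal S$ denoting soft thresholding at $\lambda_n/2$, the optimality conditions read
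$$\hat\beta=\mathcal S\big(\beta+z+e+(I-\hat\Sigma)(\hat\beta-\beta)\big).$$
Since $\mathcal S$ is $1$-Lipschitz, on $\Omega$ we have $\|\mathcal S(\beta+z)-\beta\|\le\frac32\|\hat\beta-\beta\|+\|e\|$. Hence the risk, which equals $E\|\hat\beta-\beta\|^2+\|g\|^2$, is at least $c\,E[1_\Omega\|\mathcal S(\beta+z)-\beta\|^2]$.

By (3), $P(\Omega)\to1$. Given features in $\Omega$, each $z_{\mathbf j}$ is centered Gaussian with variance at least $\delta^2/2$, so $z_{\mathbf j}\le-\delta$ with probability at least $c$. For $\mathbf j\in S$ this implies $\mathcal S(\beta_{\mathbf j}+z_{\mathbf j})\le\beta_{\mathbf j}-\delta$. Thus each index of $S$ inside the sieve also contributes at least $c\delta^2$. ∎

## F Counting Indices in a Hyperbolic Cross

We use the classical average order of the divisor functions; a proof is given in the last appendix of [22]. For fixed $m\ge1$,
$$\#\{\mathbf j\in(\mathbb N^+)^m:c_{\mathbf j}\le x\}\sim\frac{x\log^{m-1}x}{(m-1)!}.\tag{10}$$
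Taking $m=d-1$ and inverting gives $\bar c_i\sim(d-2)!\,i/\log^{d-2}i$. Summing the reciprocals,
$$H_N\sim\frac{\log^{d-1}N}{(d-1)!}.\tag{11}$$

**Lemma F.1.** *Suppose that $x\to\infty$ and $u/\log_2x\to\alpha\in(0,\infty]$. Then the number of indices with $c_{\mathbf j}\le x$ that lie in boxes with $w(\mathbf l)\le u$ is asymptotic to $V(\alpha,1)\,x\log^{d-1}x$.*

*Proof.* For each $\mathbf j$ with $c_{\mathbf j}\le x$, place mass $1/(x\log^{d-1}x)$ at the point $\mathbf t=(\log j_k/\log x)_{k\le d}$. By (10), the total mass tends to $1/(d-1)!$, and the mass of $\{|\mathbf t|\le1-\omega\}$ tends to zero for each $\omega>0$.

Let $\mathcal R$ be a closed rectangle in $\{\mathbf t\in[0,\infty)^{d-1}:|\mathbf t|<1\}$. The mass of the points whose first $d-1$ coordinates lie in $\mathcal R$ is
$$\frac1{x\log^{d-1}x}\sum\Big\lfloor\frac x{j_1\cdots j_{d-1}}\Big\rfloor ,$$
summed over the corresponding $j_1,\dots,j_{d-1}$. The ratios tend to infinity uniformly, so the floors can be dropped. What remains is a product of normalized harmonic sums, which tends to the volume of $\mathcal R$.

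Hence the measures converge weakly to the volume measure on the simplex $\{\mathbf t\in[0,\infty)^d:|\mathbf t|=1\}$. For $\mathbf j\in B_{\mathbf l}$ we have $w(\mathbf l)/\log_2x=|\mathbf t|-\max_kt_k+o(1)$, uniformly. The set $\{1-\max_kt_k=\alpha\}$ has volume zero, so the mass in question tends to $V(\alpha,1)>0$. ∎
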